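# A Short Proof of the Approximation Bounds for Call Admission with Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

In call admission control with alternatives, each request offers several ways of setting up a connection. At most one of them may be chosen, and the total profit is to be maximized subject to the edge capacities. Erlebach gave approximation algorithms for the batch version (BCA) and for the version with starting times and durations (GCA) by decomposing the solution of a linear program. We derive all four of his theorems from a single two-pass algorithm, which selects a request only if all its edges are less than half full. For stars, we obtain ratio 5 for BCA and ratio 20 for GCA with arbitrary edge capacities, and ratio 10 for GCA with unit capacities. For BCA with unit capacities, we obtain ratio 10 in trees and ratio 18 in trees of rings. The algorithms are deterministic, solve no linear program, and do not split the input into bandwidth classes.

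## 1 Introduction

A network that reserves bandwidth for its connections must turn down some requests when the demand exceeds its capacity. If requests are submitted in advance, choosing the most profitable ones is an off-line optimization problem. Erlebach [Erl02] studied this problem when each request may list several alternatives. His most general result is an $O(\log R)$-approximation for stars, where $R$ is the largest edge capacity divided by the smallest. He also proved constant ratios for several restricted variants.

In this paper, we give one short, self-contained argument for all of these results. It also replaces $O(\log R)$ by 20.

### 1.1 Preliminaries and Problem Definitions

We follow the notation of [Erl02]. Let $G=(V,E)$ be an undirected graph with edge capacities $B(e)>0$. A *call instance* $i$ has endpoints $u_i,v_i$, a bandwidth $b_i>0$, an integer starting time $t_i$, a positive integer duration $d_i$, and a profit $p_i$. It is *active* at the times $t$ with $t_i\le t<t_i+d_i$. The set $I$ of all $n$ instances is partitioned into *calls*, and $c(i)$ is the call containing $i$. All input numbers are rational, and we write $p(X)=\sum_{i\in X}p_i$.

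A *feasible solution* consists of at most one instance from each call and a path $\mathrm{path}(i)$ from $u_i$ to $v_i$ for each chosen instance $i$. At every time, the active chosen instances routed through an edge $e$ must have total bandwidth at most $B(e)$. Instances that are infeasible even on their own are deleted beforehand.

The problem GCA asks for a feasible solution of maximum profit OPT. BCA is the special case in which all instances are active at some common time $t^*$. The prefix "unit" means that all capacities are 1. A $\rho$-approximation algorithm finds a feasible solution of profit at least $\mathrm{OPT}/\rho$ in polynomial time.

A *star* is a tree whose edges share a common node. A *tree of rings* is a connected graph whose biconnected components are cycles.

### 1.2 Motivation

Suppose that instances are added greedily whenever they fit. If a small instance fails to fit, some edge is well filled, and this pays for the rejection. A large instance, however, can be blocked by a negligible amount of traffic. Moreover, one instance can be small on one of its edges and large on the other. This is why the earlier proofs for stars distinguish small, big and mixed instances and analyze each kind separately.

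We avoid these cases by not asking whether an instance fits. We ask instead for its edges to be less than half full. Every rejection is then paid for, whatever the size of the rejected instance. The selected set may overload an edge, but only through the last instance placed on it, and such overloads are easy to remove at the end.

### 1.3 Summary of Results

Table 1 lists the ratios proved here. All of them allow alternatives and arbitrary bandwidths. Our Theorems 1–4 imply the theorems with the same numbers in [Erl02].

**Table 1:** Approximation ratios.

| Network | Problem | [Erl02] | This paper |
|---|---|---|---|
| star | unit-BCA | 5 | 5 |
| star | BCA | 10 | 5 |
| star | unit-GCA | 10 | 10 |
| star | GCA | $O(\log R)$ | 20 |
| tree | unit-BCA | 10 | 10 |
| tree of rings | unit-BCA | 18 | 18 |

### 1.4 Related Work

The algorithms of [Erl02] solve a linear program and partition its solution into feasible solutions by first-fit. Each variant has its own partitioning analysis. GCA in stars needs an induction over three types of instances, and trees of rings need a flow formulation with path stripping.

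The closest later work is that of Adamy et al. [AEM+04]. For GCA in stars they obtain ratio 24, or 18 if there are no alternatives. They divide the input into three classes, apply the local ratio technique to each, and return the best of the three solutions. The mixed class is first thinned by a random bipartition of the edges, which can be derandomized. Our random labels are a version of their idea. The simplification is that one run with one analysis replaces the three subproblems, and the labels merely filter its output. The same argument then covers the other five rows of Table 1.

The two-pass scheme is a form of the local ratio method of Bar-Noy et al. [BBF+01] and the stack algorithm of Berman and DasGupta [BD00]. We write it in the style of the opportunity cost algorithm of Akcoglu et al. [AADK02], with fractional conflict weights. Hoefer, Kesselheim and Vöcking [HKV10] also compute a "partly feasible" set, in which only the conflict weight from earlier elements is bounded, and repair it afterwards. They do so by LP rounding, for spectrum auctions.

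Our good numberings correspond to the frontier sets of [AADK02] and the critical edges of Chakaravarthy et al. [CRS12]. The orders by starting time and by depth appear in [Erl02], and ordering by bandwidth is used for demand matching by Parekh and Pritchard [PP16]. Deleting one edge from each ring is a standard device; see [Erl01, AE02].

We have not tried to optimize the constants. For unit-BCA in trees, ratio 5 is known without alternatives [LNO02], and ratio 8 is stated in [CRS12] for requests that choose among several trees.

## 2 Call Admission in Star Networks

The definitions and the three lemmas of this section apply to every tree. Only the theorems are specific to stars.

A *slot* is a pair $r=(e,t)$ of an edge and a time. Instance $i$ *uses* $r$ if $e\in\mathrm{path}(i)$ and $i$ is active at time $t$. Its *size* on $r$ is $s_i(r)=b_i/B(e)$ if it uses $r$, and $s_i(r)=0$ otherwise. Thus $s_i(r)\le 1$. The *load* of a set $X$ on $r$ is $\sum_{i\in X}s_i(r)$. A set is feasible exactly if it contains at most one instance of each call and has load at most 1 on every slot.

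### 2.1 The Selection Algorithm

Number the instances $1,\dots,n$ in an order to be specified later. For $i\le j$, define

$$
a_{ij}=\begin{cases}1 & \text{if } c(i)=c(j),\\[2pt] 2\max\{s_i(r): j \text{ uses } r\} & \text{otherwise,}\end{cases}
$$

where an empty maximum is 0. In particular, $a_{jj}=1$. For $X\subseteq I$, let

$$
a(X,j)=\sum_{i\in X,\ i\le j}a_{ij}.
$$

The algorithm is given in Figure 1.

> 1. For $i=n,n-1,\dots,1$, set $w_i=\max\bigl\{0,\ p_i-\sum_{j>i}a_{ij}w_j\bigr\}$.
> 2. Start with $A=\emptyset$. For $j=1,2,\dots,n$, add $j$ to $A$ if $w_j>0$ and the current set satisfies $a(A,j)<1$.

**Figure 1:** The selection algorithm.

Each $a_{ij}$ is found by comparing two paths and two time intervals, and the two passes take $O(n^2)$ arithmetic operations. The numbers have polynomial length: we have $0\le w_i\le|p_i|$, and $D^{n-i+1}w_i$ is an integer if $D$ is a common denominator of all profits and all $a_{ij}$.

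From now on, $A$ denotes the output. Its members have positive profit, since $p_i\ge w_i>0$ for $i\in A$.

**Lemma 1.** *The set $A$ contains at most one instance of each call. If $j\in A$ uses a slot $r$, then the members of $A$ that precede $j$ have load less than $1/2$ on $r$.*

**Proof.** Since $j$ was added, $\sum_{i\in A,\,i<j}a_{ij}<1$. Hence no $i$ in this sum belongs to $c(j)$, and so each term is at least $2s_i(r)$. ∎

### 2.2 Bounding the Profit

Call the numbering *good* if every instance $j$ has a set $K_j$ of at most two slots with the following property: whenever $j$ and an instance $i<j$ both use a slot $r$, there is a slot $g\in K_j$ with $s_i(g)=s_i(r)$.

**Lemma 2.** *Assume that the numbering is good. If $X\subseteq I$ contains at most one instance of each call and has load at most $\lambda$ on every slot, then $p(X)\le(1+4\lambda)\,p(A)$. In particular, $p(A)\ge\mathrm{OPT}/5$.*

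**Proof.** Step 1 gives $p_i\le\sum_{j\ge i}a_{ij}w_j$. Equality holds if $w_i>0$, and hence for all $i\in A$. Summing over $X$ and over $A$, we get

$$
p(X)\le\sum_j w_j\,a(X,j)\qquad\text{and}\qquad p(A)=\sum_j w_j\,a(A,j).
$$

If $w_j>0$, then $a(A,j)\ge1$: either $j$ was added and contributes $a_{jj}=1$, or $j$ was rejected because the sum had already reached 1. On the other hand, as the numbering is good,

$$
a(X,j)\le|X\cap c(j)|+2\sum_{g\in K_j}\sum_{i\in X}s_i(g)\le1+4\lambda .
$$

Therefore $p(X)\le(1+4\lambda)\sum_j w_j\le(1+4\lambda)\,p(A)$. ∎

### 2.3 Obtaining a Feasible Solution

#### 2.3.1 Feasibility for BCA

For BCA in a star, every numbering is good: paths have at most two edges, so we can take $K_j=\{(e,t^*):e\in\mathrm{path}(j)\}$.

Number the instances by non-increasing bandwidth. Then $A$ itself is feasible. Indeed, a slot $r$ used by at most one member of $A$ is not overloaded. If several members use $r$, let $j$ be the last of them. The others have total size less than $1/2$ on $r$ by Lemma 1, and $j$ is no larger than any one of them. So the load is less than 1. Together with Lemma 2, this proves the first theorem.

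**Theorem 1.** *BCA in stars with arbitrary edge capacities, and hence also unit-BCA in stars, admits a deterministic 5-approximation algorithm.*

#### 2.3.2 Feasibility for GCA

With other numberings, $A$ need not be feasible. For example, an instance of size $0.9$ may follow one of size $0.4$. We remove such overloads as shown in Figure 2.

> 1. Label each distinct capacity value *big* or *small* by an independent fair coin. Give each edge the label of its capacity.
> 2. Keep an instance $i\in A$ if $b_i>B(e)/2$ for all big edges $e$ of its path and $b_i\le B(e)/2$ for all small edges $e$ of its path.

**Figure 2:** Filtering the selected set.

**Lemma 3.** *If at most $k$ distinct capacities occur on the path of each instance, then a feasible subset of $A$ with profit at least $p(A)/2^k$ can be found deterministically in polynomial time.*

**Proof.** The kept set is feasible for every labeling. To see this, let $j$ be the last kept instance that uses a given slot $(e,t)$. By Lemma 1, the other kept instances have load less than $1/2$ on this slot. If $e$ is small, $j$ adds at most $1/2$. If $e$ is big, any other kept instance using the slot would have size greater than $1/2$, so $j$ is alone there.

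Each member of $A$ is kept with probability at least $2^{-k}$, so the expected profit is at least $p(A)/2^k$. To attain this deterministically, fix the labels one by one, always choosing the label with the larger conditional expected profit. This is easy to compute: the conditional probability of keeping $i$ is 0 if a fixed label excludes it, and otherwise it is $2^{-h}$, where $h$ is the number of unlabeled capacity values on its path. ∎

For GCA in a star, number the instances by non-decreasing starting time, and let $K_j=\{(e,t_j):e\in\mathrm{path}(j)\}$. If $i<j$ and both use $(e,t)$, then $t_i\le t_j\le t<t_i+d_i$. So $i$ also uses $(e,t_j)$, with the same size. The numbering is therefore good, and Lemma 2 gives $p(A)\ge\mathrm{OPT}/5$. Lemma 3 applies with $k=1$ for unit capacities and with $k=2$ in general. This proves the main theorem.

**Theorem 2.** *In stars, unit-GCA admits a deterministic 10-approximation algorithm, and GCA with arbitrary edge capacities admits a deterministic 20-approximation algorithm.*

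## 3 Trees and Trees of Rings

This section deals with unit-BCA. Suppose first that the network is a tree, and root it arbitrarily. Let $\mathrm{lca}(i)$ be the node of $\mathrm{path}(i)$ nearest to the root.

**Lemma 4.** *For unit-BCA in a tree, a numbering by non-decreasing depth of $\mathrm{lca}(i)$ is good.*

**Proof.** Let $K_j$ consist of the slots $(f,t^*)$ for the at most two edges $f$ of $\mathrm{path}(j)$ that are incident to $\mathrm{lca}(j)$. Suppose that $i<j$ and that their paths share an edge $e$. Both paths climb from $e$ towards the root, and $\mathrm{path}(i)$ climbs at least as far as $\mathrm{path}(j)$. Hence $i$ uses a slot of $K_j$. Its size is $b_i$ on every slot that it uses. ∎

Lemma 2 and Lemma 3 with $k=1$ now give the following result.

**Theorem 3.** *Unit-BCA in trees admits a deterministic 10-approximation algorithm.*

Now let $G$ be a tree of rings. Delete one edge from each ring to obtain a spanning tree $T$, and run the algorithm of Theorem 3 on $T$. Its output is also feasible in $G$.

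Let $X$ be the set of instances in an optimal solution for $G$. We claim that $X$, routed in $T$, has load at most 2 on every slot. Consider an edge $e$ of $T$, and let $f$ be the edge deleted from the ring of $e$. The endpoints of any other deleted edge remain connected in $T-e$ through the rest of their ring. So no edge of $G$ other than $e$ and $f$ joins the two components of $T-e$. Every instance of $X$ whose path in $T$ contains $e$ is therefore routed through $e$ or $f$ in the optimal solution. These two edges have total capacity 2, which proves the claim.

Lemma 2 with $\lambda=2$ yields $p(A)\ge\mathrm{OPT}/9$, and Lemma 3 retains at least half of this profit.

**Theorem 4.** *Unit-BCA in trees of rings admits a deterministic 18-approximation algorithm.*

## 4 Conclusion

Every ratio proved here has the form $2^k(1+4\lambda)$. The factor $1+4\lambda$ comes from the selection algorithm, with $\lambda=2$ for trees of rings and $\lambda=1$ otherwise. The factor $2^k$ comes from the filter, which is not needed for BCA in stars.

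For GCA in stars, the filter may discard three quarters of the selected profit, and it is natural to ask whether an equally simple repair loses less. In general trees, our argument needs both unit capacities and a common active time. It does not cover GCA or arbitrary capacities there.

## References

[AADK02] K. Akcoglu, J. Aspnes, B. DasGupta, and M.-Y. Kao. Opportunity cost algorithms for combinatorial auctions. In *Computational Methods in Decision-Making, Economics and Finance*, Kluwer, 2002. arXiv:cs/0010031.

[AE02] R. S. Anand and T. Erlebach. On-line algorithms for edge-disjoint paths in trees of rings. In *Proceedings of LATIN 2002*, LNCS 2286.

[AEM+04] U. Adamy, T. Erlebach, D. Mitsche, I. Schurr, B. Speckmann, and E. Welzl. Off-line admission control for advance reservations in star networks. In *Proceedings of WAOA 2004*.

[BBF+01] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *J. ACM*, 48(5):1069–1090, 2001.

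[BD00] P. Berman and B. DasGupta. Multi-phase algorithms for throughput maximization for real-time scheduling. *J. Combinatorial Optimization*, 4(3):307–323, 2000.

[CRS12] V. T. Chakaravarthy, S. Roy, and Y. Sabharwal. Distributed algorithms for scheduling on line and tree networks. arXiv:1205.1924, 2012.

[Erl01] T. Erlebach. Approximation algorithms and complexity results for path problems in trees of rings. Technical report, ETH Zürich, 2001.

[Erl02] T. Erlebach. Call admission control for advance reservation requests with alternatives. TIK-Report 142, ETH Zürich, 2002.

[HKV10] M. Hoefer, T. Kesselheim, and B. Vöcking. Approximation algorithms for secondary spectrum auctions. arXiv:1007.5032, 2010.

[LNO02] L. Lewin-Eytan, J. Naor, and A. Orda. Routing and admission control in networks with advance reservations. In *Proceedings of APPROX 2002*.

[PP16] O. Parekh and D. Pritchard. Generalized hypergraph matching via iterated packing and local ratio. arXiv:1604.00322, 2016.
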